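# On the Size of Compositional Differentially Private Programs for Boolean Combinations of Threshold Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeng, Cai, Lu and Naughton obtained an optimal differentially private mechanism for a count-range query as the minimum of two threshold mechanisms. We ask whether every efficient private mechanism can be matched by assembling simple parts. We define *compositional programs*. They build statistics by formulas whose sensitivity is bounded gate by gate, call standard private primitives adaptively, and post-process without limit. For such programs the answer is no, with no complexity assumption.

We give an explicit monotone combination of threshold queries on $2N$ counts, with a margin $m$ of order at least $\sqrt N$. A polynomial-time mechanism answers it at that margin with privacy cost $\varepsilon=1/m$. A compositional program of size $S$ needs
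$$\varepsilon m=\Omega\big(\sqrt N/(\log N\cdot\log NS)\big).$$
Thus, on this query, polynomial-size programs improve by at most logarithmic factors on adding Gaussian noise to every count. For a second query, on $n$ rows, matching an efficient mechanism takes size $2^{\Omega(n/\log n)}$. Size counts each statistic as a tree, and some proof rules, such as amplification by subsampling, lie outside the model.

**Categories and Subject Descriptors:** H.2.0 [Database Management]: General—Security

**General Terms:** Security, Theory

## 1. INTRODUCTION

Most differentially private algorithms are assembled from parts. One computes statistics, bounds their sensitivity one operation at a time, passes them to primitives such as the Laplace or exponential mechanism, and applies a composition theorem. Private programming systems [22, 26] rest on this method, because it allows privacy to be checked locally.

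The method can be very effective. A count-range query is the "and" of two threshold queries. Zeng, Cai, Lu and Naughton [32] proved that it has an optimal mechanism whose acceptance probability is the minimum of those of two threshold mechanisms. Two tests are therefore combined for the privacy budget of one. Repeated minima and maxima extend this rule to any monotone combination of thresholds. In fact, every function of sensitivity one is a minimum of shifted counts. The rules are thus complete if their number is unlimited. Our question is whether they remain complete when programs must be small.

This is a circuit lower bound problem. A program can be written for one specific query, can read every count on which that query depends, and can spend unlimited time on what it has released. It can also negate and cancel values, so lower bounds for monotone circuits do not directly apply.

We show that small programs can be far worse than efficient mechanisms. Our main theorem concerns two distributions on databases. Under the first, the rows are independent. Under the second, every half of the rows is distributed almost exactly as under the first. Typical databases from the two may differ in a constant fraction of their rows. Nevertheless, for rows of polynomial length, a polynomial-size compositional program of privacy cost $\varepsilon$ distinguishes them with advantage at most $\varepsilon\cdot\mathrm{polylog}(n)+O(1/n)$. It behaves as though only polylogarithmically many rows had changed.

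We draw two consequences. The first is an efficiently computable statistic for which polynomial-size programs lose a factor $\Omega(n/\log^2 n)$ in privacy cost. The second concerns monotone combinations of threshold queries on $O(N)$ counts. The obvious mechanism, which perturbs each count independently, loses a factor of about $\sqrt N$. Adding one shared noise value avoids that loss, but its privacy depends on a global fact: the monotonicity of the query. We exhibit a query for which polynomial-size compositional programs cannot recover more than logarithmic factors of this loss.

The model includes arbitrary predicates, subsample-and-aggregate, noisy histograms, additive noise on any vector of sums, the exponential mechanism and the sparse vector technique. It does not include every known technique, and Section 2.2 states its limits.

Section 2 defines programs and their utility. Section 3 proves the main theorem and the first consequence, and Section 4 treats threshold queries. Section 5 covers related work and Section 6 concludes.

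## 2. PRELIMINARIES

### 2.1 Threshold Queries and Diff. Privacy

A *database* is an element $x\in D^n$, where $D$ is finite and $|D|\ge2$. Two databases are *neighbors* if they differ in one row. A mechanism is *$\varepsilon$-differentially private* if the probability of each output event changes by a factor of at most $e^\varepsilon$ between neighbors.

Given predicates on $D$, let $c(x)$ be the vector of their counts. A *threshold query* asks whether $c_i\ge\theta$ for an integer $\theta$. A *monotone query* $Q$ is a nonconstant monotone Boolean function of finitely many threshold queries. We regard it as a function of an arbitrary integer vector $c$. A count-range query is monotone in the counts of a predicate and of its negation.

For two distributions with densities $f,f'$, write $\mathrm{hel}(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. This is a metric. It is at least the total variation distance, and its square is at most the Kullback–Leibler divergence. Hence $\varepsilon$-differential privacy and $\varepsilon^2/2$-concentrated differential privacy each imply $\mathrm{hel}\le\varepsilon$ on neighbors [6]. We write $\log$ for the base-2 logarithm.

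### 2.2 Compositional Programs

A function on $D^n$ has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ rows. It has *sensitivity one* if it changes by at most 1 between neighbors.

**Definition 1.** *(Expression): A statistic is* basic *if it has sensitivity one and, for some $k\ge1$, has degree at most $k$ and values in an interval of length $n/k$. A* gate *is a real function on $\mathbb R$ or $\mathbb R^2$ that changes by at most 1 when each argument changes by at most 1. An* expression *is a tree of gates with basic statistics at its leaves.*

Every count is basic, even if its predicate depends on the position of the row. So is the subsample-and-aggregate statistic [23], which sums arbitrary $[0,1]$-valued functions of $n/k$ fixed disjoint groups of $k$ rows.

Gates include minimum, maximum, negation, rounding, shifts, weighted averages and the soft maximum $t^{-1}\ln(e^{ta}+e^{tb})$. They need not be efficiently computable. The usual rules that attach a numerical sensitivity to each real value fit this definition once each value is divided by its sensitivity. For example, a sum becomes a weighted average. By subdividing a segment, the defining property of a gate also holds with 1 replaced by any positive integer.

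**Definition 2.** *(Step): A step of cost $\varepsilon$ and size $S$ is one of the following. Every expression in it has at most $S$ leaves.*

1. *A* scalar step *outputs a sample from $\nu_{g(x)}$. Here $g$ is an expression, and $(\nu_z)_{z\in\mathbb R}$ is any family with $\mathrm{hel}(\nu_z,\nu_{z'})\le\varepsilon$ whenever $|z-z'|\le1$.*
2. *A* selection step *outputs $y$ with density $\exp(\varepsilon g_y(x))\le1$ with respect to a measure $\mu$ of total mass at most $S$. Each $g_y$ is an expression.*
3. *A* vector step *outputs $\sum_{j=1}^n a_j(x_j)+Z$. The $a_j$ are arbitrary maps into $\mathbb R^d$ (or $\mathbb Z^d$), for any $d$. The noise $Z$ has a density (or mass function) that does not depend on $x$, and $\mathrm{hel}(Z,\,Z+a_j(z)-a_j(z'))\le\varepsilon$ for all $j$ and all $z,z'\in D$.*

Scalar steps include the Laplace, Gaussian and geometric mechanisms, and the optimal mechanisms of [32]. Vector steps include noisy histograms, matrix mechanisms and noisy sums of clipped gradients.

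The exponential mechanism is a selection step: $g_y$ is half the difference between the score of $y$ and the soft maximum of all scores. So is one run of the sparse vector algorithm AboveThreshold. To see this, let $y$ record the halting position and the noise added to the earlier queries. The density of $y$ is a function of two expressions, the halting query and the largest earlier noisy query. The usual privacy proof [8, Section 3.6] shows that $\varepsilon^{-1}$ times the natural logarithm of this function is a gate.

**Definition 3.** *(Compositional program): A program of size $S$ and cost $\varepsilon$ performs at most $S$ steps of size $S$. It chooses each step, and its final answer, by arbitrary measurable randomized functions of the earlier outputs. On every run, the costs of its steps satisfy $\sum_l\varepsilon_l^2\le\varepsilon^2$.*

This accounting is at least as generous as the usual basic and advanced composition bounds. Private multiplicative weights and noisy full-batch gradient descent are examples of compositional programs.

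The model has two kinds of limits. First, a statistic is measured as a tree. A circuit of binary gates of depth $h$ has size at most $2^h$, but a small deep circuit may have exponential size. Second, we do not model amplification by subsampling or shuffling, per-row accounting across steps, smooth sensitivity, or stability rules for intermediate tables and vectors.

### 2.3 Utility Model

**Definition 4.** *(Margin): A database $x$ has margin $m$ for $Q$ if $Q(c')=Q(c(x))$ whenever $\|c'-c(x)\|_\infty\le m$. A mechanism* answers $Q$ at margin $m$ *if it is correct with probability at least $2/3$ on every such database.*

We compare mechanisms by the product $\varepsilon m$. If $Q$ involves $k\ge2$ counts, adding Gaussian noise of deviation $\sqrt k/\varepsilon$ to each is a vector step of cost $\varepsilon$. It achieves $\varepsilon m=O(\sqrt{k\log k})$.

## 3. A LOWER BOUND FOR COMPOSITIONAL PROGRAMS

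Let $U$ be a product distribution on $D^n$ with full support.

**Definition 5.** *(Half-independent): A distribution $A$ is* half-independent *relative to $U$ if, on every set of at most $n/2$ rows, the ratio of the marginal of $A$ to that of $U$ lies everywhere in $[1-4^{-n},1+4^{-n}]$.*

**Theorem 1.** *Let $A$ be half-independent relative to $U$, and let $L=\log(nS)\cdot\log(n\log|D|)$. For every compositional program of size $S$ and cost $\varepsilon$, the output distributions on $x\sim A$ and on $x\sim U$ have total variation distance $O(\varepsilon L+1/n)$. The implied constant is absolute.*

If $A$ and $U$ could be coupled so as to differ in $O(L)$ rows, the theorem would follow from group privacy. In general they cannot. We construct instead a matrix, with entries of both signs, that small expressions cannot tell from such a coupling. We may assume that $n$ exceeds an absolute constant.

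### 3.1 A Signed Coupling

Write $\|\cdot\|_A$ and $\|\cdot\|_U$ for the $L^2$ norms. Every function on $D^n$ has an Efron–Stein decomposition $f=\sum_J f_J$, which is orthogonal under $U$ [24, Chapter 8]. The part $f_J$ depends only on the rows in $J$, and it vanishes if $|J|$ exceeds the degree of $f$.

**Lemma 1.** *If $f$ has degree at most $n/4$, then $\|f\|_A^2\le(1+2^{-n})\|f\|_U^2$. This also holds for functions with values in a Hilbert space.*

**Proof.** Each product $f_Jf_{J'}$ depends on at most $n/2$ rows. Its means under $A$ and $U$ therefore differ by at most $4^{-n}\|f_J\|_U\|f_{J'}\|_U$. Sum over $J,J'$ and use $(\sum_J\|f_J\|_U)^2\le2^n\|f\|_U^2$. For vector values, sum over coordinates. □

Choose a large absolute constant $C_1$, and then a much larger one $C_2$. Set
$$\beta=e^{-C_1L},\qquad p=\min\{1,\,16C_1L/n\},\qquad r=\lceil C_2L\rceil .$$
We may assume $\varepsilon r\le1$, since otherwise Theorem 1 is trivial.

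Let $T(u,v)$ be the probability of obtaining $v$ from $u$ when each row is independently resampled from $U$ with probability $p$. The number $B$ of resampled rows is binomial with mean at most $16C_1L$. Hence
$$\Pr[B>r/4]\le\beta^2,\qquad \mathbb E(B+1)^4=O(r^4).\tag{1}$$
As an operator, $Tb=\sum_J(1-p)^{|J|}b_J$. Let $P$ be the matrix on $D^n\times D^n$ of its truncation
$$Pb=\sum_{|J|\le n/16}(1-p)^{|J|}b_J .$$
Unless stated otherwise, matrix norms are operator norms from $L^2(U)$ to $L^2(A)$. Orthogonality and Lemma 1 give
$$P1=1,\qquad \|P\|\le1+2^{-n},\qquad \|(P-T)b\|_U\le\beta\|b\|_U .\tag{2}$$

For a function $\kappa(u,v)$, let $P\circ\kappa$ be the entrywise product. We identify a set of pairs with its indicator. The *multiplier norm* of $\kappa$ is the largest factor by which multiplication by $\kappa$ can increase the norm of a matrix. It is subadditive and submultiplicative. We use one standard fact:
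$$\kappa(u,v)=\langle F(u),F'(v)\rangle\ \text{ has multiplier norm at most }\ \sup\|F\|\cdot\sup\|F'\|.\tag{3}$$
Indeed, $(X\circ\kappa)b=\langle F,X(F'b)\rangle$ for any matrix $X$. In particular, $\|F(u)-F(v)\|^2$ has multiplier norm at most $4\sup\|F\|^2$.

For a statistic $g$, let
$$\mathrm{Far}(g)=\{(u,v):|g(u)-g(v)|>r\},$$
and let $\mathrm{Near}(g)$ be its complement.

**Lemma 2.** *For every $g$, both sets have multiplier norm at most $\lambda=2\lceil\log(2|D|^n)\rceil+1$.*

**Proof.** Consider a comparison $a(u)>b(v)$. Replace the at most $2|D|^n$ values by their ranks, written with $(\lambda-1)/2$ bits. The comparison is a disjoint union, over positions $j$, of the events that the first $j-1$ bits agree and the $j$th bits are 1 and 0. Each event has multiplier norm at most 1 by (3). Finally, $\mathrm{Far}(g)$ is a disjoint union of two comparisons. □

### 3.2 Expressions

We show that $P$ almost vanishes on the pairs that a small expression separates. We begin with the leaves.

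**Lemma 3.** *If $G$ is basic, then $\|P\circ\mathrm{Far}(G)\|=O(\lambda n\beta)$.*

**Proof.** Let $G$ have degree at most $k$ and range of length at most $n/k$. We may assume $n/k>r$, as otherwise $\mathrm{Far}(G)$ is empty. For an integer $j$, let $V_j=\{v:j\le G(v)<j+1\}$. Let $b$ be supported on a nonempty $V_j$.

We use the following approximation theorem [11]. For $0<a,\beta<1/2$, some polynomial of degree $O(\ln(1/\beta)/a)$ is bounded by 1 on $[-1,1]$ and is within $\beta$ of the sign function on $[-1,1]\setminus(-a,a)$. After rescaling, we obtain a polynomial $\Lambda$ such that, on the range of $G$,

- $|\Lambda|\le1$;
- $\Lambda(z)\ge1/2$ for $z\ge j+r$;
- $|\Lambda(z)|\le\beta$ for $z\le j+r/2$.

Its degree is $O((n/k)\ln(1/\beta)/r)$. Thus $\Lambda(G)$ has degree $O(nC_1/C_2)\le n/8$, and Lemma 1 applies to $\Lambda(G)\cdot Pb$. With (2),
$$\|1_{G>j+r}\,Pb\|_A\le2\|\Lambda(G)Pb\|_A\le4\|\Lambda(G)Pb\|_U\le 8\beta\|b\|_U+4\|1_{G>j+r/2}\,Tb\|_U .$$

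If $G(u)>j+r/2$, then reaching $V_j$ from $u$ requires changing more than $r/4$ rows. By Cauchy–Schwarz and (1), $|Tb(u)|^2\le\beta^2\,T(b^2)(u)$. Since $T$ preserves means under $U$, the displayed bound is at most $12\beta\|b\|_U$. The same argument applies to $1_{G<j+1-r}$.

At most $n+2$ of the sets $V_j$ are nonempty. Hence
$$E=\bigcup_j\ \{u: G(u)>j+r\text{ or }G(u)<j+1-r\}\times V_j$$
satisfies $\|P\circ E\|=O(n\beta)$. Since $\mathrm{Far}(G)\subseteq E$, we have $P\circ\mathrm{Far}(G)=(P\circ E)\circ\mathrm{Far}(G)$. Apply Lemma 2. □

**Lemma 4.** *If $g$ is an expression with at most $S$ leaves, then $\|P\circ\mathrm{Far}(g)\|\le\xi$, where $\xi=(nS)^{-3}$.*

**Proof.** Fix $(u,v)\in\mathrm{Far}(g)$. Call a node of the tree *far* if its values on $u$ and $v$ differ by more than $r$. Since $r$ is an integer, every far gate has a far child.

We search for a far leaf. We maintain a current node known to be far, initially the root, and a set of discarded subtrees whose roots are not far. A leaf is *live* if it lies under the current node and in no discarded subtree. Following far children shows that some live leaf is far.

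Suppose there are $k\ge2$ live leaves. Descend, always to the child with more live leaves, until at most $2k/3$ of them lie below. More than $k/3$ lie below the node reached. Test that node. If it is far, make it current; otherwise discard its subtree. After at most $h=\lceil\log_{3/2}S\rceil$ tests, one live leaf remains, and it is far.

The outcomes of these tests partition $\mathrm{Far}(g)$ into at most $2^h$ sets. Each is an intersection of at most $h+1$ sets covered by Lemma 2, and each is contained in $\mathrm{Far}(G)$ for some leaf $G$. By Lemma 3,
$$\|P\circ\mathrm{Far}(g)\|\le2^h\lambda^{h+1}\cdot O(\lambda n\beta)=e^{O(L)}\beta .$$
This is at most $\xi$ when $C_1$ is large enough. □

### 3.3 Steps

For a step, let $H(u,v)$ be the square of the distance $\mathrm{hel}$ between its output distributions on $u$ and $v$.

**Lemma 5.** *A step of size $S$ and cost $\eta\le1/r$ satisfies $\|P\circ H\|=O(\eta^2r^2+S\xi)$.*

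**Proof.** For an expression $g$, let $P_g=P\circ\mathrm{Near}(g)$. By Lemma 4, $\|P-P_g\|\le\xi$, so $\|P_g\|\le2$. Let $X_j=\{x:jr\le g(x)<(j+1)r\}$. The matrix $P_g$ is supported on the blocks $X_j\times X_{j'}$ with $|j-j'|\le1$. For each of the three values of $j-j'$, these blocks have disjoint rows and disjoint columns. Therefore
$$\text{if }\kappa\text{ has multiplier norm at most }t\text{ on each such block, then }\|P_g\circ\kappa\|\le6t.\tag{4}$$

*Scalar steps.* Let $\Phi(z)$ be the square root of the density of $\nu_z$, so that $H(u,v)=\|\Phi(g(u))-\Phi(g(v))\|^2$. On a block $X_j\times X_{j'}$, subtract $\Phi(jr)$ from both vectors. Each then has norm at most $2\eta r$. By (3) and (4), $\|P_g\circ H\|=O(\eta^2r^2)$. By (3), $\|(P-P_g)\circ H\|\le4\xi$.

*Selection steps.* Let $w_y=\exp(\eta g_y/2)\le1$. Then $H=\int H_y\,d\mu(y)$, where $H_y(u,v)=(w_y(u)-w_y(v))^2$. By (3), the matrices $(P-P_{g_y})\circ H_y$ contribute at most $4S\xi$ in total.

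For the remainder, write $H_y(u,v)=w_y(u)\,\kappa_y(u,v)\,w_y(v)$. On a block $X_j\times X_{j'}$ of $g_y$,
$$\kappa_y=(e^{s}-e^{s'})(e^{-s'}-e^{-s}),\qquad s=\tfrac\eta2(g_y(u)-jr),\quad s'=\tfrac\eta2(g_y(v)-jr).$$
Here $|s|,|s'|\le\eta r\le1$. Subtracting 1 from each exponential shows that each factor has multiplier norm $O(\eta r)$. By (4), for all $a$ and $b$,
$$|\langle a,(P_{g_y}\circ H_y)b\rangle_A|\le O(\eta^2r^2)\,\|aw_y\|_A\,\|bw_y\|_U .$$
Since $\int w_y^2\,d\mu=1$ on every database, Cauchy–Schwarz bounds the integral over $y$ by $O(\eta^2r^2)\|a\|_A\|b\|_U$.

*Vector steps.* We first construct a complex polynomial $\Gamma$ of degree at most $n/32$ with
$$|\Gamma(s)-e^{is}|=O(s/n)\qquad(0\le s\le\pi n).\tag{5}$$
Let $f(s)=(e^{is}-1)/s$. Its first two derivatives are $O(1/(1+s))$. Substitute $s(\phi)=\pi n\sin^2(\phi/2)$. Then $s'(\phi)^2\le\pi n\,s(\phi)$ and $|s''(\phi)|\le\pi n/2$, so the even periodic function $f(s(\phi))$ has second derivative $O(n)$.

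Jackson's theorem [7] approximates a $2\pi$-periodic function $F$ within $O(\|F''\|_\infty/k^2)$ by a trigonometric polynomial of degree less than $k$, which is even if $F$ is. Take $k=\lfloor n/32\rfloor$. The approximation is a polynomial $f_0$ in $\cos\phi$, hence in $s$, with $|f_0-f|=O(1/n)$. Then $\Gamma(s)=1+sf_0(s)$ satisfies (5).

Now shift each $a_j$ so that it vanishes at some element of $D$. This does not change $H$. Apply Plancherel's theorem to the square root of the noise density. It gives a probability distribution on frequencies $\omega$ for which
$$H(u,v)=\|M(u)-M(v)\|^2,\qquad M(x)=\exp\Big(i\sum_j\langle\omega,a_j(x_j)\rangle\Big).$$
We view $M(x)$ as a unit vector in the space of square-integrable complex functions of $\omega$, with its real inner product.

Let $\theta_j\in(-\pi,\pi]$ be $\langle\omega,a_j(x_j)\rangle$ reduced modulo $2\pi$. The cost bound gives $\|\theta_j\|\le\frac\pi2\|e^{i\theta_j}-1\|\le\frac\pi2\eta$. Let $s_+$ and $s_-$ be the sums of the positive parts and of the negative parts of the $\theta_j$. Both lie in $[0,\pi n]$, have degree one in $x$, and have norm $O(\eta n)$. Define
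$$W=\Gamma(s_+)\,\overline{\Gamma(s_-)},\qquad E=M-W .$$
Then $W$ has degree at most $n/16$. By (5), $\|E(x)\|=O(\eta)$ for every $x$, and so $\|W(x)\|=O(1)$.

Write $\Delta W=W(u)-W(v)$, and likewise $\Delta E$. Then
$$H=\langle\Delta W,\ \Delta W-2E(v)\rangle+2\langle E(u),\Delta W\rangle+\|\Delta E\|^2 .\tag{6}$$
By (3), the last term contributes $O(\eta^2)$.

Let $F(u,v)$ be either the first term of (6) or the vector $\Delta W$. In both cases, $F$ is a sum of a constant number of products, scalar or inner, of a bounded function of $u$ of degree at most $n/8$ and a bounded function of $v$. Thus $(P\circ F)b$ has degree at most $n/4$. Lemma 1 and (2) give
$$\|(P\circ F)b\|_A\le2\|(P\circ F)b\|_U\le2\|(T\circ F)b\|_U+O(\beta)\|b\|_U .$$

The matrix $T$ is stochastic, so
$$\|(T\circ F)b(u)\|^2\le\Big(\sum_vT(u,v)\|F(u,v)\|^2\Big)\,T(b^2)(u).$$
If $B$ rows are resampled, then $\|\Delta W\|=O(\eta(B+1))$. By (1), $\|(T\circ F)b\|_U/\|b\|_U$ is $O(\eta^2r^2)$ in the first case and $O(\eta r)$ in the second. In (6), the vector $\Delta W$ is paired with $E(u)$, which has norm $O(\eta)$. Altogether, $\|P\circ H\|=O(\eta^2r^2+\beta)$, and $\beta\le\xi$. □

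### 3.4 Programs

**Proof of Theorem 1.** By convexity of total variation distance, we may fix the program's own random choices. Pad each run to exactly $S$ steps with steps of cost zero.

For a sequence $\tau$ of $l$ outputs, let $h_\tau(x)$ be the square root of its density on $x$. Then $\|h_\tau\|_A^2$ and $\|h_\tau\|_U^2$ are the densities of $\tau$ when $x\sim A$ and when $x\sim U$. Define
$$\Psi_l=\int\langle h_\tau,Ph_\tau\rangle_A\,d\tau .$$
By (2), $\Psi_0=1$.

Let the step chosen after $\tau$ have cost $\varepsilon_\tau$ and squared distance $H_\tau$. Integrating over its output $y$ gives
$$\int h_{\tau y}(u)h_{\tau y}(v)\,dy=h_\tau(u)h_\tau(v)\big(1-\tfrac12H_\tau(u,v)\big).$$
By Lemma 5,
$$\Psi_l-\Psi_{l+1}=\tfrac12\int\langle h_\tau,(P\circ H_\tau)h_\tau\rangle_A\,d\tau\le\int O(\varepsilon_\tau^2r^2+S\xi)\big(\|h_\tau\|_A^2+\|h_\tau\|_U^2\big)\,d\tau .$$
The right side is a sum of two expectations over actual runs of the program. On each run, the squared costs add up to at most $\varepsilon^2$. Summing over $l$, we obtain $\Psi_S\ge1-O(\varepsilon^2r^2+S^2\xi)$.

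Let $\rho$ be the distance $\mathrm{hel}$ between the two distributions of complete output sequences. By (2),
$$\Psi_S\le(1+2^{-n})\int\|h_\tau\|_A\|h_\tau\|_U\,d\tau=(1+2^{-n})(1-\rho^2/2).$$
Therefore $\rho=O(\varepsilon r+1/n)$. The total variation distance between the final answers is at most $\rho$. □

### 3.5 A Nearly Linear Separation

Let $D$ be a prime field with $n\le|D|\le2n$. Consider the Reed–Solomon code of evaluations, at $n$ fixed points, of polynomials of degree less than $\lceil n/2\rceil$. Let $f(x)$ be the smaller of $\lfloor n/4\rfloor$ and the Hamming distance from $x$ to this code.

This function has sensitivity one, and unique decoding computes it in polynomial time. Adding geometric noise to it distinguishes $f(x)=0$ from $f(x)=\lfloor n/4\rfloor$ with $\varepsilon=O(1/n)$.

**Theorem 2.** *For large $n$, a compositional program of size $S$ that distinguishes these two cases with probability at least $2/3$ on every such database has cost $\Omega(1/(\log n\cdot\log nS))$. Cost $O(1/n)$ requires size $2^{\Omega(n/\log n)}$, and size $2^{O(n\log n)}$ suffices.*

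**Proof.** Let $U$ be uniform on $D^n$, and let $A$ be uniform on the code. Any $\lceil n/2\rceil$ symbols of a random codeword are independent and uniform, so $A$ is half-independent. Under $A$, we have $f=0$. Under $U$,
$$\Pr[f<\lfloor n/4\rfloor]\le2^n|D|^{\lceil n/2\rceil+n/4-n}=o(1).$$
The two output distributions are thus at distance at least $1/3-o(1)$, and Theorem 1 gives the lower bounds.

For the upper bound, $f(x)=\min_y\,(f(y)+\mathrm{dist}(x,y))$, and each $\mathrm{dist}(\cdot,y)$ is basic. This is an expression with $|D|^n$ leaves, to which we apply one scalar step. □

## 4. BOOLEAN COMBINATIONS OF THRESHOLD QUERIES

The function in Theorem 2 depends on individual rows. We now show that a polynomial loss persists for a monotone query that depends only on the column counts of a table of bits.

### 4.1 An Efficient Diff. Private Mechanism

Let $Z$ have the geometric distribution $\Pr[Z=z]\propto e^{-\varepsilon|z|}$ on the integers [10]. The *shared-noise mechanism* outputs $Q(c(x)-Z\mathbf 1)$. Its analysis is an elementary extension of the minimum rule of [32].

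**Lemma 6.** *For a monotone query $Q$, this mechanism is $\varepsilon$-differentially private. On a database of integer margin $m$, it errs with probability at most $e^{-\varepsilon m}/(1+e^\varepsilon)$.*

**Proof.** Write $Q$ as an "or" of "and"s of thresholds $c_i\ge\theta$. Let $f(c)$ be the corresponding maximum of minima of the values $c_i-\theta$. It has sensitivity one. The mechanism answers *yes* exactly when $f(c)-Z\ge0$, so it post-processes the geometric mechanism. At margin $m$, either $f\ge m$ or $f\le-m-1$. The error probability is at most $\Pr[Z>m]=e^{-\varepsilon m}/(1+e^\varepsilon)$. □

Thus $\varepsilon m=1$ suffices, with a single evaluation of $Q$. The proof also gives a compositional program for the same mechanism, but its expression $f$ may be exponentially large.

### 4.2 A Non-Existence Result

**Theorem 3.** *There is a constant $\kappa>0$ such that the following holds for all large $N$ and all integers $R\ge1$. Let $m=R\lfloor\kappa\sqrt N\rfloor$, and consider databases of $RN$ rows from $\{0,1\}^N$. There is an explicit monotone query $Q$ on $2N$ counts, computable in time $\mathrm{poly}(N,\log R)$, such that every compositional program of size $S$ and cost $\varepsilon$ that answers $Q$ at margin $m$ satisfies*
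$$\varepsilon m=\Omega\left(\frac{\sqrt N}{\log N\cdot\log NS}\right).$$

For $S$ polynomial in $N$, this is within logarithmic factors of the Gaussian mechanism of Section 2.3. Matching the shared-noise mechanism up to a constant requires size $2^{\Omega(\sqrt N/\log N)}$. The program may use any predicates, including ones that do not occur in $Q$.

#### 4.2.1 The Query

First let $R=1$, and put $K=\lfloor\kappa\sqrt N\rfloor$ and $q=2^{48}$. For an integer $a$, let $\langle a\rangle\in\mathbb F_2^{48}$ be the binary representation of $a \bmod q$.

Justesen's codes [14], padded with zeros, give an explicit linear subspace of $(\mathbb F_2^{48})^N$ with two properties. Its dimension is at least $6N$, and each of its nonzero words has at least $\gamma N$ nonzero symbols, where $\gamma>0$ is an absolute constant. Let $\mathcal C$ be the dual of this subspace. Then $|\mathcal C|\le(q/64)^N$.

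Let $c_i$ and $\bar c_i$ count the ones and the zeros in column $i$. Define
$$I_i=\{a\in\{0,\dots,\lfloor N/K\rfloor\}:\ c_i\ge(a-1)K\ \text{ and }\ \bar c_i\ge N-(a+2)K\}.$$
Each condition "$a\in I_i$" is a count-range query. The query $Q$ answers *yes* if there is a word $w\in\mathcal C$ such that, for every $i$, the symbol $w_i$ lies in the affine hull of $\{\langle a\rangle:a\in I_i\}$.

Raising a count can only enlarge these hulls, so $Q$ is monotone. Gaussian elimination evaluates it. For general $R$, multiply all thresholds by $R$.

#### 4.2.2 Two Distributions

Let $U$ be uniform on tables of $N\times N$ bits, and let $\sigma_i=\langle\lfloor c_i/K\rfloor\rangle$. Let $A$ be $U$ conditioned on $\sigma\in\mathcal C$. Fix a constant $\delta\le1/31$ with $q\delta^\gamma\le1/16$.

**Lemma 7.** *For small enough $\kappa$, the following holds under $U$, conditioned on any values of at most $N/2$ rows. The symbols $\sigma_i$ are independent, and each takes every value with probability in $[(1-\delta)/q,(1+\delta)/q]$. Consequently, $A$ is half-independent relative to $U$.*

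**Proof.** The columns remain independent, and each $c_i$ is a constant plus a fair binomial variable with at least $N/2$ trials. By Fourier inversion modulo $qK$, for every residue $j$,
$$\big|qK\Pr[c_i\equiv j]-1\big|\le\sum_{k=1}^{qK-1}\Big|\cos\frac{\pi k}{qK}\Big|^{N/2}\le2\sum_{k\ge1}e^{-k^2/(q\kappa)^2}.$$
This is at most $\delta$ for small $\kappa$. Each symbol corresponds to $K$ residues, which proves the first claim.

Every nontrivial character of $\sigma_i$ therefore has conditional mean at most $\delta$ in absolute value. Expanding the indicator of $\mathcal C$ in characters gives
$$|\mathcal C^\perp|\cdot\Pr[\sigma\in\mathcal C\mid\text{rows}]=1+\sum_{z\in\mathcal C^\perp\setminus\{0\}}\ \prod_i\mathbb E\big[(-1)^{z_i\cdot\sigma_i}\mid\text{rows}\big].$$
The sum has absolute value at most $q^N\delta^{\gamma N}\le16^{-N}$. This also holds when no rows are fixed. By Bayes' rule, the ratio of the marginals of $A$ and $U$ is $\Pr[\sigma\in\mathcal C\mid\text{rows}]/\Pr[\sigma\in\mathcal C]$. It differs from 1 by at most $4^{-N}$. □

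**Lemma 8.** *Every database in the support of $A$ has answer* yes *and margin $K$. With probability at least $1-2^{-N}$, a database from $U$ has answer* no *and margin $K$.*

**Proof.** Let $a_i=\lfloor c_i/K\rfloor$. After all $2N$ counts are lowered by $K$, we still have $a_i\in I_i$. If $\sigma\in\mathcal C$, then $w=\sigma$ is still a witness. Monotonicity gives the first claim.

Now raise all counts by $K$. Then $I_i\subseteq\{a_i-3,\dots,a_i+2\}$. Modulo $q$, these six integers lie in two cyclically consecutive aligned blocks of eight. Their leading 45 bits thus take at most two values. Over $\mathbb F_2$, a set of two points is its own affine hull, so the hull of the six labels stays within those two blocks.

A witness $w$ must therefore have each $w_i$ within cyclic distance 15 of $\sigma_i$. For fixed $w$, Lemma 7 bounds the probability of this by $(31(1+\delta)/q)^N\le(32/q)^N$. A union bound over $\mathcal C$ gives $2^{-N}$, and monotonicity gives the second claim. □

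**Proof of Theorem 3.** Suppose first that $R=1$. By Lemma 8, the program answers *yes* with probability at least $2/3$ under $A$, and at most $1/3+2^{-N}$ under $U$. Apply Lemma 7 and Theorem 1 with $n=\log|D|=N$. We obtain $\varepsilon=\Omega(1/(\log N\cdot\log NS))$.

For general $R$, run the program on $R$ copies of each row of an $N$-row database. The margins in Lemma 8 become $RK$. We claim that the result is a program on $N$ rows, of size $S$ and cost $R\varepsilon$.

Divide the value at every node of every expression by $R$. A basic statistic remains basic. A gate $\varphi$ becomes $\varphi(Ra,Rb)/R$, which is again a gate. For selection steps, $\exp(\varepsilon_l g)=\exp(R\varepsilon_l\cdot g/R)$. For scalar and vector steps, the triangle inequality for $\mathrm{hel}$ multiplies the cost by at most $R$. This proves the claim.

The argument for $R=1$ now gives $R\varepsilon=\Omega(1/(\log N\cdot\log NS))$. Multiplying by $K$ completes the proof. □

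### 4.3 Networks with Bounded Sensitivity

Gate-by-gate sensitivity bounds are also used to build classifiers with certified $\ell_\infty$ robustness. One design uses affine maps whose weights have $\ell_1$ norm at most 1, followed by pairwise sorting [1]. Another uses $\ell_\infty$-distance neurons [33]. A network of either kind, of depth $h$ and width $w\ge2N$, applied to our $2N$ counts, is an expression with at most $(2w)^h$ leaves.

**Corollary 1.** *Take $R=1$ in Theorem 3. Suppose that such a network is at least $a+\Delta$ on all* yes *count vectors of margin $K$, and at most $a$ on all* no *count vectors of margin $K$. Then $\Delta=O(h\log w\log N)$. In contrast, a function that is 1-Lipschitz in $\ell_\infty$ and computable in polynomial time attains $\Delta=\Omega(\sqrt N)$.*

**Proof.** Add Laplace noise of scale $\Delta/2$ to the network and compare the result with $a+\Delta/2$. This program has cost $2/\Delta$ and errs with probability at most $1/(2e)$. Theorem 3 gives the bound. The function $f$ in the proof of Lemma 6 has a gap of at least $2K+1$, and binary search with $Q$ computes it. □

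## 5. RELATED WORK

Ghosh, Roughgarden and Sundararajan [10] proved the universal optimality of the geometric mechanism for a count. Zeng et al. [32] treated threshold and count-range queries, and their minimum rule is our starting point. Torkamani et al. [30] describe optimal yes/no mechanisms on general graphs of databases. These works determine which mechanisms are optimal. We bound the size of programs that implement them.

Several other barriers to efficient private computation are known.

- Kasiviswanathan et al. [16] showed that parities are privately learnable although they are hard for statistical queries. An argument that too few counts are read cannot prove Theorem 3, where $2N$ approximate counts determine the answer.
- Ullman [31] proved hardness of answering many counts, assuming one-way functions.
- Gaboardi, Nissim and Purser [9] showed that verifying the privacy of a given program is hard. This leaves open whether a different, easily verified program has the same utility.
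- Jha and Raskhodnikova [13], Linder et al. [21], and Steinke and Steinke [28] study the cost of enforcing sensitivity or privacy for a black-box function. Our queries are explicit, and the program may depend on them arbitrarily.

The closest earlier results on gate-by-gate computation come from circuit complexity. Some efficiently computable monotone functions need exponential monotone circuits [29], and monotone lower bounds extend to real gates [25]. Ikenmeyer et al. [12] transferred such bounds to hazard-free circuits, which must propagate uncertainty exactly. Those bounds hold for circuits of any depth. Ours concern formulas, but they tolerate a polynomial loss in sensitivity, allow arbitrary gates of sensitivity one, and survive adaptive noisy releases. For Lipschitz networks, universal approximation is known [1, 33], and Zhang et al. [34] use Boolean functions to prove limitations of norm-bounded architectures.

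Our proof combines several established ideas. The search in Lemma 4 is a Karchmer–Wigderson game [15], balanced as by Spira [27]. Bounding formulas through operator norms goes back to Koutsoupias [17] (see also [19]), and Lemma 2 is the triangular truncation bound of Kwapień and Pełczyński [18]. The matrix $P$ is in the spirit of low-degree pseudo-distributions [3, 20]. Following a protocol in Hellinger distance is familiar from the gap-$\ell_\infty$ lower bound of Bar-Yossef et al. [4]. The query in Section 4 is a monotone span program of the kind studied in [2]. Theorem 1 can be read as a statement that limited independence fools a class of computations, as Braverman's theorem [5] does for constant-depth circuits.

## 6. CONCLUSION

The minimum rule that solves count-range queries extends to every monotone combination of thresholds, but it cannot always be implemented by a small compositional program. For an explicit query with a simple and efficient private mechanism, every polynomial-size program in our model loses nearly the full factor $\sqrt N$ that independent noise loses. The constants in our construction are large, and the result is asymptotic.

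Two extensions remain open. The first is to allow deep circuits that share intermediate values, for which Lemma 4 gives no useful bound. The second is to cover the proof rules excluded in Section 2.2, or to show that one of them yields a small program for the query of Theorem 3.
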